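\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Not Knowing the Solution Size\\ in Robust Center-type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points from a metric space, the \emph{Robust Knapsack Center} (RKC) and \emph{Robust Matroid Center} (RMC) problems ask for a set of centers, subject to a knapsack or a matroid constraint, that minimizes the radius needed to cover all but $z$ points. Let $k$ be the size of a smallest optimal solution. In doubling metrics, RKC is known to admit a Streaming approximation algorithm with memory $O(k+z)$, which is not told $k$ and makes logarithmically many passes. We ask how many passes it costs not to know $k$, as a function of the memory allowed. With memory $f(k+z)$, the answer for RKC is essentially the number of times that $f$ must be iterated to get from $z+1$ to $k+z$. In particular, for fixed $z$, storing $O(k)$ points takes $\Theta(\log k)$ passes, a constant number $P$ of passes takes a memory overhead of $\Theta(n^{1/P})$, and a single pass takes memory $\Omega(n)$ even on instances with $k=O(1)$. The lower bounds hold for randomized algorithms, every approximation ratio and randomly ordered streams. With memory counted in bits, they hold for arbitrary algorithms on the real line. For memory $k^b$, we determine the number of passes for both problems, including its leading constant.
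\end{abstract}

\section{Introduction}
In center-based clustering, a dataset $V$ is summarized by a few of its points, called \emph{centers}, so that each point has a center nearby. When $V$ is too large to be stored, the natural goal is to use memory comparable to the size of the summary. For the classical $k$-center problem this goal is easy to state, since the number of centers is part of the input.

This is no longer so for the constrained variants of the problem. In \emph{Robust Knapsack Center} (RKC) the centers have weights and must fit a budget, and in \emph{Robust Matroid Center} (RMC) they must be independent in a matroid. In both, up to $z$ \emph{outliers} may be left uncovered. The constraint bounds the number of centers only through the size of a \emph{largest feasible} solution, which is close to $|V|$ whenever many points are cheap or unconstrained. A more faithful measure is the size $k$ of a \emph{smallest optimal} solution. However, $k$ is not known in advance, and a single point can change it drastically. The objective of this paper is to determine how many passes over the data are needed to keep the memory within a prescribed function of this unknown quantity.

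\subsection{Previous work}
The two problems were studied in \cite{CLLW}, and both admit sequential 3-approximations \cite{CN,HPST}. Kale \cite{Kale} gave 1-pass constant-factor algorithms whose memory depends on the size of a largest feasible solution. For datasets of doubling dimension $D$, 1-pass $(3+\epsilon)$-approximations for RMC, with memory depending on the rank, appear in \cite{PPS,CPPS}. Tight space bounds for unconstrained robust $k$-center coresets are given in \cite{BBM}.

The parameter $k$ comes from Pietracaprina, Pucci and Sold\`a \cite{PPS}. Their $(3+\epsilon)$-approximation for RKC uses memory $O((k+z)(c/\epsilon)^D)$, for a constant $c$, and $O(\log(k+z)+D\log(1/\epsilon))$ passes. Alternatively, it makes $O(1/\eta)$ passes with $|V|^\eta$ times more memory. They obtain similar bounds in MapReduce, and ask whether low memory can be achieved in one pass or two rounds. We are not aware of any lower bound on the cost of adapting to $k$.

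The closest result in spirit concerns multi-armed bandits. Assadi and Wang \cite{AW} showed that matching the sample complexity dictated by an unknown reward gap takes nearly logarithmically many passes. We share their idea of stacking subinstances, each of which might reveal that the algorithm's allowance is small. In Section~\ref{sec:rmc} we also stream the subinstances in reverse order, as is done in \cite{AKP,AW}.

\subsection{Our contribution}
Let $n=|V|$, and let $f^*(x,y)$ be the least $p\ge1$ such that the $p$-fold iterate of $f$ satisfies $f^{(p)}(x)\ge y$. We first give a $(3+\epsilon)$-approximation for RKC with memory $O(f(k+z)(c/\epsilon)^D)$ and $f^*(z+1,k+z)$ passes. If the memory bound may fail with probability $\delta$, a fraction $\delta$ of the passes can be saved. The same strategy yields an algorithm for RMC whose memory depends on $k$ rather than on the rank (Theorem~\ref{thm:upper}). These algorithms refine known techniques \cite{CCFM,PPS,CPPS}.

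Our main result (Theorem~\ref{thm:lower}) is that the strategy is optimal for RKC, factor $1-\delta$ included, up to a constant factor in $f$ and a factor arbitrarily close to 1 in the passes. For constant $\epsilon$ and $D$, and with memory counted in points, it has the following consequences (Corollary~\ref{cor:rkc}).
\begin{itemize}
\item Memory $O(k+z)$ takes $\Theta(1+\log\frac{k+z}{z+1})$ passes.
\item A constant number $P$ of passes takes an overhead of $\Theta((\frac{n}{z+1})^{1/P})$ over memory $k+z$.
\item One pass takes memory $\Omega(n)$ on instances with $k=O(z+1)$. This answers the Streaming question of \cite{PPS} in the negative, when memory is measured against their parameter $k$.
\end{itemize}
The lower bound holds for every approximation ratio, in random order, with only two distinct weights, and even if just the optimal cost is to be estimated. It also holds for unrestricted algorithms on the real line, with memory counted in bits. In that model, the upper and lower bounds on memory differ by the word length.

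The two problems turn out to have different prices. For $z=0$, $b>2$ and $O(k^b)$ words of memory, the worst-case number of passes on $n$ points of the line is
\[
(1-\delta\pm o(1))\frac{\log\log n}{\log b}\ \text{ for RKC,}\qquad
(1-\delta\pm o(1))\frac{\log\log n}{\log (b/2)}\ \text{ for RMC.}
\]
The lower bound for RMC (Theorem~\ref{thm:rmc}) is for adversarial order and builds on a theorem of Chen et al.~\cite{CKPSSY}. Finally, in MapReduce we reduce the rounds of \cite{PPS} for RKC to $O(\log\log n)$, and to a constant when $k+z\le n^{1-\Omega(1)}$, with the same form of local memory bound (Theorem~\ref{thm:mr}).

Section~\ref{sec:prelim} defines the problems and the models, and Section~\ref{sec:upper} presents the strategy. The lower bounds are proved in Sections~\ref{sec:rkc} and~\ref{sec:rmc}. Section~\ref{sec:mr} deals with MapReduce, and Section~\ref{sec:end} lists what remains open.

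\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions of the problems}
Let $V$ be a set of $n$ points with metric $d$, and let $0\le z<n$. The \emph{cost} $r(S,V,z)$ of a set $S\subseteq V$ is the least $r$ such that at most $z$ points of $V$ are farther than $r$ from $S$.

\begin{definition}
In the \textbf{RKC problem} each point has a weight in $[0,1]$, and a set is feasible if its total weight is at most 1. In the \textbf{RMC problem} a matroid on $V$ is given, and a set is feasible if it is independent. Both problems ask for a feasible set of minimum cost.
\end{definition}

We assume that singletons are feasible. We write $r^*$ for the optimal cost and $k$ for the minimum cardinality of an optimal solution, so that $1\le k\le n-z$. The following sequential result is due to Chakrabarty and Negahbani; see \cite[Section 2.2]{PPS} for multiplicities.

\begin{theorem}[\cite{CN}]\label{thm:seq}
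Consider clients with positive integer multiplicities and facilities subject to a knapsack or matroid constraint, in a metric space. Let the cost of a set of facilities be the least $r$ such that the clients farther than $r$ from it have total multiplicity at most $z$. A feasible set of cost at most 3 times the optimum can be found in time polynomial in the input size and the total multiplicity.
\end{theorem}

\subsection{Doubling dimension}
The \emph{doubling dimension} of $V$ is the least $D$ such that every ball in $V$ can be covered by $2^D$ balls of half its radius. Let $\rho^*(V,\tau)$ be the least radius with which at most $\tau$ points of $V$ cover all of $V$.

\begin{proposition}\label{prop:dd}
Let $\sigma\in(0,1]$.
\begin{enumerate}
\item A ball of radius $r$ contains at most $(2/\sigma)^D$ points with pairwise distances greater than $2\sigma r$.
\item If $\tau\ge k+z$ then $\rho^*(V,\tau)\le r^*$. If $\tau\ge(k+z)(2/\sigma)^D$ then $\rho^*(V,\tau)\le\sigma r^*$.
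\end{enumerate}
\end{proposition}
\begin{proof}
Halving $\lceil\log_2(1/\sigma)\rceil$ times covers a ball of radius $r$ with at most $(2/\sigma)^D$ balls of radius $\sigma r$, which gives Point 1. For Point 2, note also that a smallest optimal solution, together with its outliers, covers $V$ with radius $r^*$.
\end{proof}

\subsection{Adaptive algorithms}
A Streaming algorithm reads $V$ in one or more passes, always in the same order. After each pass it decides from its memory whether to halt and what to answer. It knows $n$, $z$ and the number of steps made so far, and it has free access to a random string. Only the memory retained after each point is charged, and computation is unrestricted. We use two models.
\begin{itemize}
\item In the \emph{point model}, which is the setting of coreset-based algorithms, points are opaque objects carrying their weights. A point can be stored only when it is read. Distance and independence queries may involve only the stored points and the current one. Memory is the number of stored points, and any other information may be kept for free.
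\item In the \emph{bit model}, points lie on the real line and arrive with their coordinates and their weights (or their classes in a partition matroid). The memory is an arbitrary binary string, and its length is charged.
\end{itemize}

\begin{definition}
A \emph{profile} is a nondecreasing function $f$ from the positive integers to themselves, possibly depending on $n$ and $z$, with $f(x)\ge2x$. An algorithm is \emph{$(f,\beta,\delta)$-adaptive} if, on every instance of doubling dimension at most 3, with probability at least $1-\delta$ its memory never exceeds $f(k+z)$ and it returns a value in $[r^*,\beta r^*]$. For random-order streams, the probability is also over a uniformly random order of $V$.
\end{definition}

Our algorithms return both such a value and a solution whose cost is at most that value. Conversely, the cost of a stored solution can be evaluated with one more pass and $O(z+1)$ more words. In upper bounds, a \emph{word} holds a point, a weight, a distance or a counter.

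\section{Coreset-based adaptive strategy}\label{sec:upper}
As in \cite{PPS}, we try increasing guesses $\tau$, one per pass, until a stopping condition certifies the current solution. Each pass runs a variant of the doubling algorithm of \cite{CCFM} which, in the spirit of \cite{CPPS}, needs no knowledge of $D$.

Procedure \textsc{Summarize}$(\tau,\gamma)$, with $0<\gamma\le4$, maintains a scale $\phi$, initially 0, and a partition of the points read so far into \emph{cells}. For each cell it stores one of its points as \emph{pivot}, its size, and a set of \emph{delegates}. For RKC, the only delegate is a lightest point of the cell. For RMC, the delegates form a maximal independent subset of the cell in the truncated matroid $M_\tau$, which consists of the independent sets of size at most $\tau$. In both cases, delegates for a union of cells can be chosen among the delegates of those cells.

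A new point joins a cell whose pivot is within distance $\gamma\phi$, if there is one, and otherwise becomes the pivot of a new cell. Then the following steps are repeated.
\begin{enumerate}
\item Compute a maximal set $\Gamma$ of pivots with pairwise distances greater than $4\phi$. If $|\Gamma|\le\tau$, move on to the next point.
\item Set $\phi$ to half the minimum distance between two points of $\Gamma$.
\item Select a maximal set of pivots with pairwise distances greater than $\gamma\phi$. Merge the cell of each other pivot into the cell of a selected pivot within distance $\gamma\phi$ of it.
\end{enumerate}

\begin{lemma}\label{lem:sum}
When \textsc{Summarize}$(\tau,\gamma)$ is run on any subset of $V$, after each point we have $\phi\le\rho^*(V,\tau)$, and every point is within $2\gamma\phi$ of the pivot of its cell. There are at most $\tau(16/\gamma)^D$ cells, and at most $\tau$ if $\gamma=4$.
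\end{lemma}
\begin{proof}
Step 2 more than doubles $\phi$ and sets it to half a distance between pivots, so the loop ends after polynomially many iterations. After Step 2, $\Gamma$ has more than $\tau$ points at pairwise distances at least $2\phi$, whence $\phi\le\rho^*(V,\tau)$. After Step 3, by induction, a point is within $2\gamma(\phi/2)+\gamma\phi$ of its pivot. When the loop ends, the pivots lie in at most $\tau$ balls of radius $4\phi$ and are more than $\gamma\phi$ apart, so Proposition~\ref{prop:dd} applies with $\sigma=\gamma/8$. If $\gamma=4$, all pivots belong to $\Gamma$.
\end{proof}

Fix $\epsilon\in(0,1)$. We use $\gamma=\epsilon/336$ for RKC and $\gamma=4$ for RMC. At the end of the pass, let $\Delta=12\gamma\phi$. This bounds the diameter of every cell, with some slack that will be used in Section~\ref{sec:mr}. We form the instance of Theorem~\ref{thm:seq} whose facilities are the delegates and whose clients are the pivots, each with the size of its cell, capped at $z+1$, as multiplicity. Let $S$ be an $\alpha$-approximate solution to it, where $\alpha=3$ by that theorem, or $\alpha=1$ by exhaustive search. Let $r_S$ be the cost of $S$ in this instance, and put $\hat r=r_S+\Delta$.

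\begin{lemma}\label{lem:solve}
The set $S$ is feasible and $r(S,V,z)\le\hat r\le\alpha r^*+7\Delta$. If the \emph{stopping condition} $28\Delta\le\epsilon\hat r$ holds, then $\hat r\le(\alpha+\epsilon)r^*$.
\end{lemma}
\begin{proof}
Feasibility is immediate. The cells whose pivots are farther than $r_S$ from $S$ have total capped size, and hence total size, at most $z$. Thus $r(S,V,z)\le\hat r$.

Take an optimal solution, keep one of its centers in each cell that it meets, and replace that center with a delegate of the same cell. For RKC the weight does not increase. For RMC we kept at most $\tau$ centers, so they are independent in $M_\tau$, and we replace them one at a time as in \cite{Kale}. Namely, a center is spanned by the delegates of its cell but not by the other centers, so one of these delegates is not spanned by the other centers and can take its place.

If a cell contains a point within $r^*$ of the optimal solution, its pivot is within $r^*+2\Delta$ of the new centers. The other cells have total size at most $z$. Hence $\hat r\le\alpha(r^*+2\Delta)+\Delta\le\alpha r^*+7\Delta$. Under the stopping condition, $\hat r\le\alpha r^*/(1-\epsilon/4)\le\alpha(1+\epsilon/3)r^*$.
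\end{proof}

Given a profile $f$, the strategy uses the guesses $\tau_p=f^{(p)}(z+1)$ for $p=1,2,\dots$, and returns $S$ and $\hat r$ as soon as the stopping condition holds.

\begin{theorem}\label{thm:upper}
For a suitable constant $c$, let $\tau^*=k+z$ for RKC and $\tau^*=\lceil(k+z)(c/\epsilon)^D\rceil$ for RMC. The strategy returns an $(\alpha+\epsilon)$-approximate solution within $f^*(z+1,\tau^*)$ passes. It uses $O(f(\tau^*)(c/\epsilon)^D)$ words for RKC and $O(f(\tau^*)^2)$ words for RMC.

For every $\delta\in[0,1)$, a randomized variant has the same ratio, makes at most $(1-\delta)f^*(z+1,\tau^*)+2$ passes, and meets the memory bound with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take $c=5376$ and suppose that $\tau\ge\tau^*$. By Lemma~\ref{lem:sum} and Proposition~\ref{prop:dd}, for RKC we have $28\Delta=\epsilon\phi\le\epsilon r^*$, and for RMC we have $28\Delta=1344\phi\le\epsilon r^*$. Since $r^*\le\hat r$, the stopping condition holds. Hence no guess beyond the one of index $p^*=f^*(z+1,\tau^*)$ is used. That guess is at most $f(\tau^*)$, by the minimality of $p^*$ and because $z+1\le\tau^*$. Lemmas~\ref{lem:sum} and~\ref{lem:solve} give the memory and the ratio.

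For the variant, draw $U$ uniformly from $[0,1)$ and skip guess $p$ if $\lfloor U+\delta p\rfloor>\lfloor U+\delta(p-1)\rfloor$. Guess $p^*$ is skipped with probability $\delta$, and otherwise the memory bound holds. Among the first $p^*-1$ guesses, more than $\delta(p^*-1)-1$ are skipped, and at most one later guess is used.
\end{proof}

If an upper bound $K\ge k$ is known, the single guess $\tau=K+z$ approximates RKC in one pass. The passes that we prove necessary next are therefore due entirely to not knowing $k$.

\section{Lower bound for the RKC problem}\label{sec:rkc}
This section proves the following theorem.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is an integer $C=O(\eta^{-3})$ with the following property. Let $f$ be a profile, let $x_1=C(z+1)$ and $x_{j+1}=Cf(x_j)$, and let $n\ge x_L$. In either model, every $(f,\beta,\delta)$-adaptive algorithm for RKC makes at least
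\[
(1-\delta-\eta)L-\delta
\]
passes in expectation on some instance with $n$ points and $k+z\le x_L$, even in random order. The same holds for RMC under a partition matroid with two classes.
\end{theorem}

The hard instance has $L$ levels of increasing size. A single defect in level $j$ makes all later levels irrelevant and brings $k+z$ below $x_j$. Thus, the algorithm cannot afford the memory to inspect level $j+1$ until it has ruled out a defect in level $j$. We show that this takes almost a full pass, counted from the moment when it first spends enough memory to inspect level $j$.

\subsection{The hard instances}
Points are \emph{heavy}, with weight $2/3$, or \emph{light}, with weight $1/(3n)$. A set is feasible exactly when it has at most one heavy point, which is also a partition matroid constraint. Assume that $\beta$ is an integer. Given powers of two $z+1\le m_1<\dots<m_L$ with $7m_L\le n$, let
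\[
s_j=(4\beta)^{L-j+1}\,m_L/m_j,\qquad R_j=[s_j,\beta s_j].
\]
The intervals $R_1,\dots,R_L$ and $[1,\beta]$ are pairwise disjoint.

Level $j$ consists of $m_j$ consecutive \emph{slots} on the line, each of the form $[h-s_j,h+2s_j]$. The levels are placed one after the other, so that they tile an interval $[0,\ell]$. We add $z+1$ heavy \emph{remote} points at $2\ell,3\ell,\dots,(z+2)\ell$. We also add light \emph{padding} points at multiples of $1/n$ in $[-1,0)$, as many as needed to have $n$ points in all. Each slot contains a light \emph{anchor} at $h$ and a heavy \emph{probe}, and it is either \emph{sound} or \emph{broken}. The details depend on the model.

\medskip\noindent\textbf{Bit model.}
A slot of level $j$ has two bits $u,v$ and a further light point, the \emph{guard}. The probe is at $h+1$ if $u=0$, and at $h+s_j$ if $u=1$. The guard is at $h+s_j-1$ if $v=0$, and at $h-1$ if $v=1$. The slot is broken if $u=v=1$. The \emph{partner} of the probe is the guard. For constant $\beta$, all coordinates have $O(\log n)$ bits.

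\medskip\noindent\textbf{Point model.}
There are no guards, and the partner of the probe is the anchor. Both have position $h$. Their distance is defined to be 1 if the slot is sound and $s_j$ if it is broken. All other distances are differences of positions. This is a metric, since every other position is at least $s_j$ away from $h$.

\medskip
In both cases the doubling dimension is at most 3. Indeed, the positions in a ball of radius $r$ lie in four intervals of length $r/2$. The points of one such interval are covered with radius $r/2$ by any two of them with distinct positions. If there are no two such points, the interval holds at most two points.

\begin{lemma}\label{lem:inst}
If all slots are sound, then $r^*=1$ and $k+z\le7m_L$. If exactly one slot is broken, and it belongs to level $j$, then $r^*=s_j$ and $k+z\le7m_j$.
\end{lemma}
\begin{proof}
In the second case, the remote points and the broken probe are $z+2$ heavy points, each at distance at least $s_j$ from every other point. One of them is neither a center nor an outlier, so $r^*\ge s_j$. In the first case, the same argument with any probe gives $r^*\ge1$.

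In both cases, open one remote point and, if there is any, one padding point, and discard the other $z$ remote points. A sound slot is covered with radius 1 by its light points. Hence, in the first case, opening all anchors and guards gives cost 1 with at most $4m_L$ centers.

In the second case, open the at most $4m_j-2$ anchors and guards of levels $1,\dots,j$, which cover these levels with radius $s_j$. Among the anchors of the later levels, open a maximal set with pairwise distances greater than $s_j/2$. These levels have total length $\sum_{i>j}3m_is_i\le m_js_j$, so at most $2m_j+1$ anchors are opened. Their points are covered with radius $s_j/2+s_{j+1}\le s_j$. The solution has cost at most $s_j$, so it is optimal, and $k\le6m_j+1$. The claims follow from $z+1\le m_1$.
\end{proof}

Let $\mathcal Y$ be the following distribution over instances with no broken slot. In the point model there is just one such instance. In the bit model, the pairs $(u,v)$ are independent and equal $(0,0)$, $(1,0)$, $(0,1)$ with probabilities $1/2$, $1/4$, $1/4$. Let $\mathcal N_j$ be obtained by drawing from $\mathcal Y$ and breaking a uniformly random slot of level $j$.

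\subsection{Hasty runs}
Let $q$ be the least power of two with $q\ge13/\eta$, and let $C=56q^3$. Let $m_j$ be the largest power of two not exceeding $x_j/7$, and put $\theta_j=m_j/q^2$. Then $m_1>4q^3(z+1)$ and $m_{j+1}>4q^3f(x_j)>m_j$. Thus the above construction applies, each $\theta_j$ is an integer greater than $4q$, and
\begin{equation}\label{eq:gap}
\theta_{j+1}-\theta_j\ \ge\ \theta_{j+1}/2\ >\ q\,(f(x_j)+1).
\end{equation}

We generate the random order through a random partition, as in \cite{CCM}. Each point is assigned independently and uniformly to one of $q$ \emph{segments}, and the segments are randomly shuffled internally and concatenated. Here a point is identified by its role (for example, the probe of a given slot), so the order is independent of the instance. An \emph{epoch} is the reading of one segment. A run with $P$ passes has epochs $1,\dots,H$, with $H=qP$.

Let $M_t$ be the memory at the end of epoch $t$, and call $\Lambda_t=\sum_{t'\le t}(M_{t'}+1)$ the \emph{load}. For $1\le j\le L$, let $T_j$ be the first epoch whose load exceeds $\theta_j$, or $H$ if there is none. Put $T_{L+1}=H$. The $j$-th \emph{window} consists of the epochs $T_j,\dots,T_{j+1}$, and its length is $w_j=T_{j+1}-T_j+1$.

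We say that the run is \emph{hasty at level $j$}, and denote this event by $G_j$, if $w_j\le q$ and it is not the case that the run halts in epoch $T_{j+1}$ with an answer in $R_j$.

\begin{lemma}\label{lem:hasty}
$\Pr_{\mathcal N_j}[G_j]\le\delta$.
\end{lemma}
\begin{proof}
Consider a hasty run on an instance from $\mathcal N_j$. If $T_{j+1}=H$, the answer is not in $R_j$, so it is wrong by Lemma~\ref{lem:inst}. Otherwise $j<L$, and during the at most $q$ epochs of the window the load grows from at most $\theta_j$ to more than $\theta_{j+1}$. By \eqref{eq:gap} and Lemma~\ref{lem:inst}, some $M_t$ exceeds $f(x_j)\ge f(k+z)$. Either way, the algorithm fails.
\end{proof}

We will show that a run which is hasty on $\mathcal Y$ is likely to remain so when a slot is broken. For the bit model we need a form of Razborov's corruption bound for set disjointness \cite{Raz} with constant close to 1, which we prove by the conditioning method of \cite{BJKS}. Let $\mu$ be the distribution of $m$ pairs $(u_i,v_i)$ drawn as in $\mathcal Y$, and let $\nu_i$ be obtained from $\mu$ by overwriting the $i$-th pair with $(1,1)$. Given a partition of the $2m$ bits into groups, a \emph{box} is a subset of $\{0,1\}^{2m}$ defined by a conjunction of conditions, each involving only one group.

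\begin{lemma}\label{lem:box}
Let $B$ be a box with $\mu(B)>0$, and let $I$ be a set of indices $i$ for which $u_i$ and $v_i$ are in different groups. Then
\[
\sum_{i\in I}\nu_i(B)\ \ge\ \mu(B)\Big(|I|-5\sqrt{2m\ln(1/\mu(B))}\Big).
\]
\end{lemma}
\begin{proof}
Generate $\mu$ from independent uniform vectors $X,Y\in\{0,1\}^m$, by setting $(u_i,v_i)=(Y_i,0)$ if $X_i=0$, and $(u_i,v_i)=(0,Y_i)$ otherwise. Fix $i\in I$ and condition on $X_{-i}$, the other coordinates of $X$. All bits outside the $i$-th pair are now independent. Let $p_{ab}$ be the conditional probability of $B$ when the $i$-th pair is set to $(a,b)$. Since $B$ is a box, $p_{ab}$ is a function of $a$ times a function of $b$, so $p_{00}p_{11}=p_{10}p_{01}$.

Let $e_i=|p_{10}-p_{00}|+|p_{01}-p_{00}|$. Then $p_{11}\ge p_{00}-e_i$. This is trivial if $p_{00}=0$, and otherwise follows from $xy\ge1-|1-x|-|1-y|$ for $x,y\ge0$. Moreover, $p_{00}/2+p_{10}/4+p_{01}/4\le p_{00}+e_i/4$. Averaging over $X_{-i}$ gives $\nu_i(B)\ge\mu(B)-\frac54\E[e_i]$.

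Let $b_i=|\Pr[Y_i=1\mid X,B]-\Pr[Y_i=0\mid X,B]|$. By Bayes' rule, $\E[b_i\mid B]=\E[e_i]/(4\mu(B))$. Hence
\[
\nu_i(B)\ge\mu(B)\big(1-5\,\E[b_i\mid B]\big).
\]
Write $\mathbb H$ for entropy in nats. Pinsker's inequality and subadditivity give
\[
\frac12\sum_{i\in I}\E[b_i^2\mid B]\ \le\ \sum_{i=1}^m\big(\ln2-\mathbb H(Y_i\mid X,B)\big)\ \le\ m\ln2-\mathbb H(Y\mid X,B)\ \le\ \ln\frac1{\mu(B)},
\]
where the last step uses $\mathbb H(X,Y\mid B)=2m\ln2-\ln(1/\mu(B))$ and $\mathbb H(X\mid B)\le m\ln2$. The lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:transfer}
In both models, $\Pr_{\mathcal N_j}[G_j]\ \ge\ \E_{\mathcal Y}\big[\one_{G_j}\,(1-w_j/q)\big]-12/q$.
\end{lemma}
\begin{proof}
Write $m=m_j$ and $\theta=\theta_j$, and consider only the slots of level $j$. Given a set $W$ of segments, call a slot \emph{$W$-split} if its probe is neither in a segment of $W$ nor in the segment of its partner. Let $\pi_a$ be the fraction of probes in segment $a$, and let $\xi$ be $\sum_a|\pi_a-1/q|$ plus the fraction of probes that share a segment with their partner. For every $W$, the fraction of $W$-split slots is at least $1-|W|/q-\xi$. Each $\pi_a$ has mean $1/q$ and variance at most $1/(qm)$, so $\E[\xi]\le\sqrt{q/m}+1/q\le2/q$. It thus suffices to fix the segments, the order and the random string, and to prove the inequality with $\xi+10/q$ in place of $12/q$. For a hasty run, $W$ will denote the set of the $w_j$ segments read in the $j$-th window.

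\medskip\noindent\emph{Point model.}
Suppose that the run on the sound instance is hasty, as otherwise there is nothing to prove. At most $\Lambda_{T_j-1}\le\theta$ points are stored at the end of some epoch before $T_j$. Take a $W$-split slot that contains none of them. In an epoch before $T_j$, neither of its two points is inherited from the previous epoch, and they are not both read. During the window, its probe is neither inherited nor read. Hence the distance between the two points is not queried up to the end of epoch $T_{j+1}$. Breaking the slot changes only this distance, so the run remains hasty. Such slots are a fraction at least $1-w_j/q-\xi-1/q^2$ of the level.

\medskip\noindent\emph{Bit model.}
Fix also the bits of the other levels, so that the run is a function of the $2m$ bits of level $j$. We regard $u_i$ as located in the segment of the $i$-th probe, and $v_i$ in that of the $i$-th guard. The \emph{record} of a hasty run consists of $w_j$ and of the memory contents at the ends of the epochs $1,\dots,T_j-1$. These contents, each followed by a separator, take at most $\theta$ symbols. Padding with a fourth symbol shows that there are $N\le q4^\theta$ records, so $\ln(N+1)\le2\theta$.

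A record determines $T_j$, the load before $T_j$, and $W$. Let $B\subseteq\{0,1\}^{2m}$ be the set of inputs whose run is hasty with a given record. Membership in $B$ means two things. First, each epoch before $T_j$ turns the recorded content into the next one without halting, which is a condition on one segment. Second, the run resumed from the last recorded content has the prescribed window and is hasty, which is a condition on the segments of $W$. Therefore $B$ is a box for the partition in which $W$ is one group and every other segment is a group of its own. This partition depends on $B$, which is harmless because Lemma~\ref{lem:box} treats one box at a time.

We apply that lemma to each $B$ with $\mu(B)>0$, taking as $I$ the $W$-split slots. The boxes are disjoint and their union is $G_j$, so
\[
\frac1m\sum_{i=1}^m\nu_i(G_j)\ \ge\ \E_\mu\big[\one_{G_j}(1-w_j/q)\big]-\xi-5\sqrt{\frac2m}\,\sum_B\mu(B)\sqrt{\ln\frac1{\mu(B)}}.
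\]
By the Cauchy--Schwarz inequality, the square of the last sum is at most $\sum_B\mu(B)\ln(1/\mu(B))$. This is at most the entropy of a distribution on $N+1$ outcomes, hence at most $2\theta$. The last term is therefore at most $10\sqrt{\theta/m}=10/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on $\mathcal Y$. We may assume that it halts with probability 1. Let $A_j$ be the event that its answer is in $R_j$. These events are disjoint and the answer is wrong in each of them, so $\sum_j\Pr[A_j]\le\delta$. If $w_j\le q$ and $A_j$ does not occur, then $G_j$ occurs. Hence, in all cases,
\[
\one_{G_j}(1-w_j/q)\ \ge\ 1-w_j/q-\one_{A_j}.
\]
Lemmas~\ref{lem:hasty} and~\ref{lem:transfer} now give $\E[w_j]/q\ge1-\delta-12/q-\Pr[A_j]$. Since $\sum_jw_j=H-T_1+L\le qP+L$, summing over $j$ yields $\E[P]\ge(1-\delta-13/q)L-\delta$. Some instance in the support of $\mathcal Y$ attains this bound, and it has $k+z\le x_L$ by Lemma~\ref{lem:inst}.
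\end{proof}

\begin{corollary}\label{cor:rkc}
Fix $\epsilon\in(0,1)$ and $\delta\in[0,1)$, and consider RKC in the point model with $D\le3$. Let $z+1\le\kappa\le n$. The following upper bounds hold with ratio $3+\epsilon$ in polynomial time, and the lower bounds hold for every ratio.
\begin{enumerate}
\item With memory $O(k+z)$, the optimal worst-case number of passes over instances with $k+z\le\kappa$ is $\Theta(1+\log\frac{\kappa}{z+1})$.
\item With memory $O((k+z)^b)$, for fixed $b>1$ and $z$, this number is $(1-\delta\pm o(1))\log\log\kappa/\log b$.
\item For constant $P$ and $\delta<1/(P+2)$, the least $g$ such that $P$ passes and memory $g\cdot(k+z)$ always suffice is $\Theta((\frac n{z+1})^{1/P})$.
\item For $\delta<1/3$, a 1-pass $(f,\beta,\delta)$-adaptive algorithm has $f(C(z+1))>n/C$, for a constant $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
For Points 1 and 2, apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $f(x)=\Theta(x)$ and $f(x)=\Theta(x^b)$. In the first case $x_L=(z+1)2^{O(L)}$, in the second $\log x_L=O(b^L)$, and $\eta$ is arbitrary. If $\delta<1/(P+2)$ and $\eta$ is small, then $(1-\delta-\eta)(P+1)-\delta>P$, so a $P$-pass algorithm must have $x_{P+1}>n$. For $P=1$ this is Point 4. For $f(x)=gx$ it reads $C(z+1)(Cg)^P>n$, which Theorem~\ref{thm:upper} matches.
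\end{proof}

\noindent\textbf{Remark.}
In the bit model the same lower bounds hold with memory counted in bits, while the upper bounds are multiplied by the word length. For example, $O((k+z)\log n)$ bits require $\Omega(\log\frac{\kappa}{z+1}/\log\log n)$ passes. With $O((k+z)^b\log n)$ bits we have $\log x_L=O(b^L\log\log n)$, so for $\kappa=n$ Point 2 is unchanged.

\section{Lower bound for the RMC problem}\label{sec:rmc}
Let $z=0$, and fix $b>2$, $\epsilon$ and $D$. With $f(x)=2\lceil x^{b/2}\rceil$, Theorem~\ref{thm:upper} approximates RMC with $O(k^b)$ words and $(1-\delta)\log\log n/\log(b/2)+O(1)$ passes. The denominator is $\log(b/2)$ rather than $\log b$ because a guess $\tau$ costs memory $\tau^2$. We show that this loss is unavoidable, using the following result. It is information-theoretic, so it allows unrestricted computation and free randomness.

\begin{theorem}[\cite{CKPSSY}]\label{thm:match}
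A bounded-error randomized algorithm that makes $o(\sqrt{\log m})$ passes over the edges of a bipartite graph with $m$ vertices per side, and decides whether the graph has a perfect matching, needs $m^{2-o(1)}$ bits of memory.
\end{theorem}

\begin{theorem}\label{thm:rmc}
Fix $b>2$, $\beta\ge1$ and $\delta\in[0,1)$, and let $z=0$. In the bit model with adversarial order, consider an $(f,\beta,\delta)$-adaptive algorithm for RMC under partition matroids, with $f(x)=O(x^b\log n)$. If it makes at most $P$ passes on all instances with at most $n$ points, then
\[
P\ \ge\ (1-\delta-o(1))\,\frac{\log\log n}{\log(b/2)}.
\]
\end{theorem}
\begin{proof}
We may assume that $P=O(\log\log n)$ and that $n$ is large. Fix $\eta\in(0,1)$. Let $m_1$ be the least power of two above $2^{(\log\log n)^3}$. Put $\theta_j=m_j^{2-\eta}$, and let $m_{j+1}$ be the least power of two with $\theta_{j+1}\ge m_j^{b+\eta}$. Let $L$ be the last index with $m_L\le n^{1/3}$, so that $L=(1-o(1))\log\log n/\log\frac{b+\eta}{2-\eta}$.

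A \emph{$j$-test} is a deterministic algorithm with a binary answer, $P+1$ passes and $2\theta_j$ bits, which reads a bipartite graph with $m_j$ vertices per side. We claim that there are two distributions over edge streams, one with and one without a perfect matching, that no $j$-test distinguishes with advantage greater than $\eta$. Otherwise, by the minimax theorem, some random $j$-test would have a gap of $\eta$ between its acceptance probabilities on any positive stream and on any negative one. Running $O(\eta^{-2})$ independent copies in parallel would contradict Theorem~\ref{thm:match}, because $P+1=o(\sqrt{\log m_j})$.

We use the slots of Section~\ref{sec:rkc}, with one remote point and no padding. Level $j$ encodes a graph, through the correspondence between matchings and partition matroids used in \cite{Kale}. Each left vertex $a$ has a slot, with its anchor at $h$ and its probe at $h+s_j$. Each edge $(a,i)$, where $1\le i\le m_j$, gives a guard at $h+s_j-i/m_j$. The guards of level $j$ with the same $i$ form a class of capacity 1. The probes and the remote point form another class of capacity 1, and the anchors are unconstrained. There are fewer than $n$ points. The stream lists the remote point and then the levels in the order $L,\dots,1$. Within a level, the anchors and probes come first, and the guards follow in the order of the edge stream.

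In $\mathcal Y$, the $L$ graphs are drawn independently from the positive distributions. In $\mathcal N_j$, the $j$-th is drawn from the negative one instead. On $\mathcal N_j$, a solution of cost less than $s_j$ would contain the remote point, hence no probe, hence a guard in every slot of level $j$. These guards would form a perfect matching, so $r^*\ge s_j$. The solution in Lemma~\ref{lem:inst} still has cost $s_j$ if the only guards opened are those of perfect matchings in levels $1,\dots,j-1$. Thus $r^*=s_j$ and $k\le7m_j$, which implies $f(k)\le m_j^{b+\eta}\le\theta_{j+1}$.

Let $t_j$ be the first step that reads a point of level $j$ and leaves more than $\theta_j$ bits in memory, with $t_j=\infty$ if there is none. Let $G_j$ be the event that the memory exceeds $\theta_{j+1}$ at some step before $t_j$, or that $t_j=\infty$ and the answer is not in $R_j$. On $\mathcal N_j$ this event is a failure, so it has probability at most $\delta$.

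Once the random string and the other graphs are fixed, a $j$-test can decide $G_j$. It counts the edges in a first pass, to learn the length of the stream, and then simulates the algorithm until step $t_j$. The other levels are fixed, so they are simulated within a single transition. The test thus retains only counters and the memory left after points of level $j$. Consequently, $\Pr_{\mathcal Y}[G_j]\le\delta+\eta$.

Some run on $\mathcal Y$ therefore avoids $G_j$ for at least $(1-\delta-\eta)L$ indices $j$. At most one of them has $t_j=\infty$, since the $R_j$ are disjoint. Let $j<j'$ be two of the others. At step $t_{j'}$ the memory exceeds $\theta_{j'}\ge\theta_{j+1}$, so $t_{j'}$ does not precede $t_j$. Since level $j'$ is streamed before level $j$, step $t_{j'}$ belongs to a later pass than $t_j$. Hence $P\ge(1-\delta-\eta)L-1$, and the theorem follows because $\eta$ is arbitrary.
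\end{proof}

\section{MapReduce implementation}\label{sec:mr}
In each MapReduce round, the data are distributed among reducers with local memory $\mathcal M_L$, within aggregate memory $\mathcal M_A$. A 2-round coreset algorithm splits the input into blocks, summarizes each block separately, and sends all summaries to one reducer. It can be simulated in one pass with memory $2\mathcal M_L$, by keeping the current block and the summaries computed so far. By Corollary~\ref{cor:rkc}, an RKC algorithm of this form that is not told $k$ needs $\mathcal M_L=\Omega(n)$ on instances with $k=O(z+1)$.

With a few more rounds, the local memory bound of \cite{PPS} becomes attainable. The reason is that it allows the guesses to grow much faster than geometrically.

\begin{theorem}\label{thm:mr}
There is a deterministic MapReduce $(3+\epsilon)$-approximation for RKC, oblivious to $k$ and $D$, with $\mathcal M_A=O(n)$, $\mathcal M_L=O(\sqrt{n(k+z)}\,(c/\epsilon)^D)$, and
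\[
O\left(1+\log\frac{\log(2n)}{\log(2n/(k+z))}\right)
\]
rounds. This is always $O(\log\log n)$, and it is $O(1+\log(1/\eta))$ if $k+z\le n^{1-\eta}$.
\end{theorem}
\begin{proof}
For a guess $\tau$, let $a=\lceil(n/\tau)^{1/3}\rceil$. Split $V$ into $a^2$ blocks of at most $a\tau$ points, and run \textsc{Summarize} on each. Combine the results in two further rounds, along a tree of arity $a$. Each inner node runs \textsc{Summarize} on the pivots it receives, where a pivot brings along the size and the delegate of its cell. Let $\phi$ be the largest scale reached by any reducer. By Lemma~\ref{lem:sum}, $\phi\le\rho^*(V,\tau)$, and every point is within $6\gamma\phi$ of its final pivot. The final cells thus have diameter at most $\Delta=12\gamma\phi$, so Lemma~\ref{lem:solve} applies and the stopping condition holds whenever $\tau\ge k+z$. The aggregate memory is linear, and the local memory is $O(a\tau(c/\epsilon)^D)$.

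Use the profile with $f(x)=2\lceil n^{1/4}x^{3/4}\rceil$ for $x\le n$ and $f(x)=2x$ otherwise. Every guess used is at most $f(k+z)\le2n$, so $a\tau=O(n^{1/3}\tau^{2/3})=O(\sqrt{n(k+z)})$. Up to the first guess that reaches $k+z$, we have $\log(2n/\tau_p)\le(3/4)^p\log(2n)$. This gives the stated bound on the number of guesses, and each guess takes $O(1)$ rounds.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Three gaps remain. First, for RKC with explicit coordinates and $O((k+z)\log n)$ bits, our bounds on the passes differ by a factor $O(\log\log n)$, and we do not know whether hashing can save this factor. Second, for RMC with $z=0$ and $O(k^2)$ words, Theorem~\ref{thm:upper} gives $O(\log n)$ passes, while letting $b$ tend to 2 in Theorem~\ref{thm:rmc} shows only that $\omega(\log\log n)$ are needed. Third, our MapReduce lower bound covers only 2-round coreset algorithms, so Theorem~\ref{thm:mr} may not be optimal when $k=n^{1-o(1)}$.

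\end{document}
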